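\documentclass[12pt]{article}
\usepackage[left=2cm,top=2cm,right=2cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,cite}

\newcommand{\Ex}{{\sf E}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\irm}{\mathrm{i}}
\newcommand{\erm}{\mathrm{e}}
\newcommand{\drm}{\mathrm{d}}
\newcommand{\feop}{\hfill\rule{1.5mm}{1.5mm}\par\medskip}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Ba}{\mathbf{a}}
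\newcommand{\Bb}{\mathbf{b}}
\newcommand{\Bc}{\mathbf{c}}
\newcommand{\Be}{\mathbf{e}}
\newcommand{\Bf}{\mathbf{f}}
\newcommand{\Bh}{\mathbf{h}}
\newcommand{\Bu}{\mathbf{u}}
\newcommand{\Bv}{\mathbf{v}}
\newcommand{\Bx}{\mathbf{x}}
\newcommand{\By}{\mathbf{y}}
\newcommand{\Bz}{\mathbf{z}}
\newcommand{\GLm}{\boldsymbol{\Lambda}}
\newcommand{\GSg}{\boldsymbol{\Sigma}}
\newcommand{\GGm}{\boldsymbol{\Gamma}}
\newcommand{\gal}{\boldsymbol{\alpha}}
\newcommand{\get}{\boldsymbol{\eta}}
\newcommand{\gth}{\boldsymbol{\theta}}
\newcommand{\gxi}{\boldsymbol{\xi}}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Asm}{Assumption}
\newtheorem{Cor}{Corollary}
\newtheorem{paRem}{Remark}
\newenvironment{Rem}{\begin{paRem}\rm}{\end{paRem}}

\begin{document}

\title{Information matrix for Wiener model identification\\
with non-Gaussian stationary inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
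\maketitle

\begin{abstract}
Mahata and Schoukens computed the information matrix of a Wiener model with a
Gaussian input, and factorized its determinant. The model has a stable rational
linear part of order $n$, a polynomial nonlinearity of degree $m$, and white
Gaussian output noise. We remove the assumption that the input is Gaussian. For
every stationary input with $2m$ finite moments we give exact expressions for
the matrix and its determinant. We show that the factorization persists as an
upper bound, with a constant per parameter that depends only on $m$.

For $m\ge2$ this lets us compare Gaussian designs with all stationary designs
under a bound on a moment of order $2m$. If the bound is on the signal entering
the nonlinearity, and the linear part has no zero on the unit circle, then a
Gaussian input is D-optimal up to a factor depending only on $m$. If the bound
is on the system input, the worst case D-efficiency of the best Gaussian input
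is $n^{-(m-1)^2/m+o(1)}$. Finally, for $m\ge 2$ the set of all information
matrices is not semialgebraic when the linear part has a pole or a zero in
$(0,1)$ and no zero on the unit circle.

\medskip\noindent
{\bf Keywords:} Wiener model identification, Information matrix, Non-Gaussian
input, Determinant, D-optimal design.
\end{abstract}

\newpage

\section{Introduction}

This paper studies the information matrix $\bJ$ of a Wiener model whose input is
a stationary process of arbitrary distribution. The linear subsystem $G$ is a
stable rational transfer function of any order $n$, and the nonlinearity is a
polynomial of any degree $m$. Of the input we ask only that it has $2m$ finite
moments.

The motivation comes from experiment design. For a nonlinear system $\bJ$
depends on the joint distribution of the input samples, so a designer has to
search over a very large set \cite{Schoukens19}. The usual remedy is to
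restrict the inputs. One line of work uses signals with finitely many levels and
systems with finite or fading memory
\cite{DeCock16,Forgione14,Larsson10,Valenzuela15}. There the number of design
variables grows exponentially with the memory. Another line uses Gaussian signals
\cite{Gevers12,Mahata15,Mahata16}. Cram\'er--Rao bounds for other models of
Wiener type are given in \cite{Koeppl04,Wahlberg18}.

The closest work is that of Mahata and Schoukens \cite{Mahata15}. For a Gaussian
input they express $\bJ$ through the mean and the covariance matrix $\GSg$ of a
state vector. They also show that $\det(\bJ)$ equals $\det(\GSg)$ times a factor
determined by the distribution of the scalar output $w$ of $G$. With De Cock
\cite{Mahata16} they use this to compute D-optimal Gaussian inputs, and extend
the method to combinations of Gaussian signals. These results compare Gaussian
inputs with each other. We know of no earlier result that tells how much
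information is lost by leaving out all the other inputs.

We first give exact expressions for $\bJ$ and $\det(\bJ)$ without the Gaussian
assumption (Theorem~\ref{THM_1}). This step is elementary. The central result is
Theorem~\ref{THM_2}, which shows that the factorized formula of \cite{Mahata15}
remains an upper bound for all these inputs, once one of its scalar factors is
replaced by a product of two higher order moments. The constant depends neither on
$n$ nor on the poles and zeros of $G$. The proof rests on the Littlewood--Paley
inequality of Rubio de Francia \cite{Rubio85}.

We then take $m\ge2$ and consider D-optimal design under bounds on moments of
order $2m$. A non-Gaussian input can gain more than a constant factor over the
best Gaussian input only by making $w$ larger (Theorem~\ref{THM_3}). When only
the input is constrained, the largest possible gain is $n^{(m-1)^2/m+o(1)}$
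(Theorems~\ref{THM_3} and~\ref{THM_4}). Lastly, the exact finite
parameterization of Gaussian information matrices found in \cite{Mahata15} has
no semialgebraic counterpart for general inputs, at least when $G$ has a pole or
a zero in $(0,1)$ and no zero on the unit circle (Theorem~\ref{THM_5}).

\section{Information matrix and its determinant}

Section~\ref{PRELIM} describes the model, which is that of \cite{Mahata15}.
Section~\ref{RESULTS} states the results, and the appendices prove them. We write
$|\cdot|$ for the Euclidean norm, $\|\By\|_p=(\Ex|\By|^p)^{1/p}$ for a random
vector $\By$, and $\|G\|_\infty$ for the maximum of $|G|$ on the unit circle. The
symbol $\preceq$ denotes the positive semidefinite order. Constants such as $C_m$
depend only on their subscripts and may change from line to line.

\subsection{Model parameterization and identifiability}
\label{PRELIM}

Let $n,m\ge1$. The linear subsystem and the nonlinearity are
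\[
G(z)=\frac{B(z)}{A(z)}
=\frac{g_0+g_1z^{-1}+\cdots+g_nz^{-n}}{1+a_1z^{-1}+\cdots+a_nz^{-n}},
\qquad
\wp(w)=\sum_{k=0}^m\alpha_kw^k .
\]
With $w(t)=G(z)u(t)$, we observe the input $u(t)$ and the sum of $\wp(w(t))$ and
a white Gaussian noise of unit variance, independent of $u$. The parameter vector
$\gth=[\,a_1\ \cdots\ a_n\ \ g_1\ \cdots\ g_n\ \ g_0\,]\tp$ has $d=2n+1$ entries.

A gain can be moved from $G$ to $\wp$ without changing the model. To remove this
ambiguity we impose $\sum_k\upsilon_k\alpha_k=1$, where the $\upsilon_k$ are known
and $\upsilon_\ell\ne0$ for some $\ell$. Eliminating $\alpha_\ell$ leaves $N=m+d$
free parameters. Put
\[
\nu=\frac1{\upsilon_\ell}\sum_{k=1}^m k\,\upsilon_k\alpha_k .
\]
The identifiability condition of \cite{Mahata15} is $\nu\ne0$. All quantities
below are evaluated at the true parameters. The next two assumptions hold
throughout.

\begin{Asm}\label{ASM1}
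The polynomials $z^nA(z)$ and $z^nB(z)$ are coprime, and the zeros of $z^nA(z)$
lie in the open unit disc.
\end{Asm}

\begin{Asm}\label{ASM2}
The input $u$ is strictly stationary and $\Ex u(t)^{2m}<\infty$.
\end{Asm}

Define
\[
\bX(z)=\frac{\partial G(z)}{\partial\gth},\quad
\Bx(t)=\bX(z)u(t),\quad
\Bc=[\,0\ \cdots\ 0\ \ g_1\ \cdots\ g_n\ \ g_0\,]\tp,\quad
\Bz=[\,1\ \ w\ \cdots\ w^m\,]\tp .
\]
Then $w=\Bc\tp\Bx$. Here and below we omit the time argument when all signals are
taken at the same time. Let $\bL$ be the $m\times(m+1)$ matrix with columns indexed
by $0,\dots,m$ and one row for each $k\ne\ell$. That row has $1$ in column $k$,
$-\upsilon_k/\upsilon_\ell$ in column $\ell$, and zeros elsewhere. By the chain
rule, the information matrix per sample is
\[
\bJ=\bJ(u)=\Ex\{\Bv\Bv\tp\}
=\begin{bmatrix}\bJ_{11}&\bJ_{21}\tp\\ \bJ_{21}&\bJ_{22}\end{bmatrix},
\qquad
\Bv=\begin{bmatrix}\bL\Bz\\ \wp'(w)\Bx\end{bmatrix}.
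\]
Ergodicity is not assumed. In particular, we allow a \emph{mixture} of inputs, in
which one of them is drawn at random. Its information matrix is the average of
theirs, as if the experiment time were shared among them.

\subsection{Main theoretical results}
\label{RESULTS}

\begin{Lem}\label{LEM_1}
The map $\Bh\mapsto A^2\,\Bh\tp\bX$ is a bijection from $\mathbb R^d$ onto the real
polynomials in $z^{-1}$ of degree at most $2n$. In particular, $u(t)$ is a linear
combination of the entries of $\Bx(t)$, and $\bX$ does not vanish on the unit circle.
\end{Lem}

\noindent{\bf Proof:} See Appendix~\ref{PF_LEM1}.\feop

Let $\get=\Ex\Bx$ and $\GLm=\Ex\{\Bz\Bz\tp\}$. For $0\le k\le2m-2$ let $\GSg_k$ be the
$d\times d$ matrix of joint cumulants
\[
[\GSg_k]_{ij}=\operatorname{cum}(x_i,x_j,\underbrace{w,\dots,w}_{k}).
\]
Thus $\GSg:=\GSg_0$ is the covariance matrix of $\Bx$. Put
\[
\bF=[\,\Bf_0\ \cdots\ \Bf_{2m-1}\,],\qquad
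\Bf_0=\get,\qquad \Bf_k=\GSg_{k-1}\Bc/k!\quad(k\ge1).
\]
Define the numbers $\beta_k$, $k\ge0$, and the matrices $\bH$ and $\bQ$ by
\[
\beta_k=\Ex\Big\{\frac{\drm^k}{\drm w^k}\wp'(w)^2\Big\},\qquad
[\bH]_{jk}=\beta_{j+k},\qquad
[\bQ]_{ki}=\Ex\Big\{\frac{\drm^k}{\drm w^k}\big[w^i\wp'(w)\big]\Big\},
\]
where the matrix indices range over $0\le j,k\le2m-1$ and $0\le i\le m$. Like $\GLm$,
these depend on the input only through the first $2m$ moments of $w$.

\begin{Thm}\label{THM_1}
The blocks of $\bJ$ are
\begin{equation}\label{BLOCKS}
\bJ_{11}=\bL\GLm\bL\tp,\qquad
\bJ_{21}=\bF\bQ\bL\tp,\qquad
\bJ_{22}=\sum_{k=0}^{2m-2}\frac{\beta_k}{k!}\GSg_k+\bF\bH\bF\tp .
\end{equation}
If $\GLm$ is singular, so is $\bJ$. Otherwise, for any $d\times2n$ matrix $\bC$ with
$\det[\,\Bc\ \ \bC\,]=1$,
\begin{equation}\label{DET}
\det(\bJ)=\nu^2\det(\GLm)\det(\bC\tp\bS\bC),\qquad
\bS=\bJ_{22}-\bF\bQ\GLm^{-1}\bQ\tp\bF\tp .
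\end{equation}
\end{Thm}

\noindent{\bf Proof:} See Appendix~\ref{PF_THM1}.\feop

\begin{Rem}
Suppose that $u$ is a constant plus the output of a stable filter $V(z)$ driven by
an i.i.d.\ sequence with cumulants $\gamma_k$. Let $\gxi_t$ be the impulse response
of $\bX V$. Cumulants are multilinear and add over independent terms, so
\[
\GSg_k=\gamma_{k+2}\sum_t(\Bc\tp\gxi_t)^k\,\gxi_t\gxi_t\tp .
\]
The cost of evaluating \eqref{BLOCKS} is then polynomial in $n$ and $m$, and linear
in the number of impulse response terms that are kept.
\end{Rem}

For a positive definite $d\times d$ matrix $\bR$ we write
\[
\psi(\bR)=\frac{\det(\bR)}{\Bc\tp\bR\Bc}.
\]

\begin{Rem}
For a Gaussian input $\GSg_k=0$ when $k\ge1$, and \eqref{BLOCKS} gives $\bJ$ in terms
of $\get$ and $\GSg$, as does \cite[Theorem 1]{Mahata15}. If also $\GSg\succ0$, then
\eqref{DET} becomes
\begin{equation}\label{GAUSS}
\det(\bJ)=\nu^2\det(\GLm)\,\beta^{2n}\,\psi(\GSg),\qquad \beta=\Ex\wp'(w)^2 ;
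\end{equation}
see Appendix~\ref{PF_THM1}. This is \cite[Theorem 2]{Mahata15}, where
$\nu^2\det(\GLm)$ is written $r_1^2\det(\bJ_{11})$.
\end{Rem}

Formula \eqref{GAUSS} is useful because it separates the nonlinearity from a linear
design criterion. Its proof uses the independence of uncorrelated Gaussian
variables. The next theorem achieves the same separation, as an inequality, with no
independence at all. Put
\[
\tilde\beta=\|\wp'(w)^2\|_{m/(m-1)},
\]
with $\tilde\beta=\alpha_1^2$ when $m=1$.

\begin{Thm}\label{THM_2}
There is a constant $C_m$, depending only on $m$, such that the following statements
hold for every input.
\begin{enumerate}
\item[(a)] If $\GSg\succ0$, there is an $\Bh\in\mathbb R^d$ such that
$d\,|\Bh\tp\bX|^2=\bX^*\GSg^{-1}\bX$ on the unit circle. The scalar signal
$e=\Bh\tp(\Bx-\get)$ has unit variance, and
\begin{equation}\label{BOUND_A}
\det(\bJ)\le\nu^2\det(\GLm)\,\big(C_m\tilde\beta\,\|e\|_{2m}^2\big)^{2n}\,\psi(\GSg).
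\end{equation}
\item[(b)] More generally, let $\GGm\succ0$ and $\bK$ be real matrices such that
$\bX^*\GGm^{-1}\bX\le d\,|\bK\bX|^2$ on the unit circle. Then
\begin{equation}\label{BOUND_B}
\det(\bJ)\le\nu^2\det(\GLm)\,
\big(C_m\tilde\beta\,\|\bK(\Bx-\get)\|_{2m}^2\big)^{2n}\,\psi(\GGm).
\end{equation}
\end{enumerate}
\end{Thm}

\noindent{\bf Proof:} See Appendix~\ref{PF_THM2}.\feop

Let $\mu=\{(2m-1)!!\}^{1/(2m)}$ be the $L^{2m}$ norm of a standard normal variable.

\begin{Rem}
Apart from $\GSg$, the bound \eqref{BOUND_A} involves only the amplitude
distributions of the two scalar signals $w$ and $e$. For a Gaussian input
$\|e\|_{2m}=\mu$. Also $\tilde\beta\le C_m\beta$, because all norms on the polynomials
of degree less than $m$ in a standard normal variable are equivalent. In that case
\eqref{BOUND_A} is \eqref{GAUSS} up to the value of $C_m$.
\end{Rem}

We now turn to design. Fix $\Bh_1,\dots,\Bh_s\in\mathbb R^d$ such that the functions
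$\Bh_i\tp\bX$ have no common zero on the unit circle. Call an input \emph{feasible} if
\begin{equation}\label{CONSTRAINTS}
\|\Bh_i\tp\Bx\|_{2m}\le1,\qquad i=1,\dots,s .
\end{equation}
By Lemma~\ref{LEM_1} this includes bounds on $\|u\|_{2m}$, on $\|w\|_{2m}$, or on
both. The \emph{D-efficiency} of a feasible input $u$ is
$\{\det\bJ(u)/\sup\det\bJ\}^{1/N}$, where the supremum is over all feasible inputs.

Let $\mathcal C$ be the set of covariance matrices
$\GSg=\int\bX\bX^*\,\drm\Phi$ that satisfy $\Bh_i\tp\GSg\Bh_i\le1$ for all $i$. Here
$\Phi$ ranges over the spectral measures, that is, the finite symmetric positive
measures on the unit circle. The set $\mathcal C$ is convex. It is compact, since the
constraints bound the mass of $\Phi$. By Lemma~\ref{LEM_1}, weak white noise gives a
positive definite element. Let $\GSg_D$ maximize $\det(\GSg)$ on $\mathcal C$, and let
$\GSg_w$ maximize $\Bc\tp\GSg\Bc$, with maximum $\sigma_*$. Define $u_G$ to be a zero
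mean Gaussian input for which $\Bx$ has covariance matrix
\[
\GSg_G=\frac{\GSg_D+\GSg_w}{2\mu^2}.
\]
This input is feasible, and does not depend on the coefficients of $\wp$. Finally put
\[
\kappa=\sigma_*^{-1/2}\sup\{\|w\|_{2m}: u\text{ is feasible}\}.
\]
The largest value of $\|w\|_{2m}$ among feasible zero mean Gaussian inputs is
$\sigma_*^{1/2}$. So $\kappa\ge1$, and $\kappa$ measures how much harder other inputs
can drive the nonlinearity.

\begin{Thm}\label{THM_3}
Let $m\ge2$ and $\nu\ne0$. Every input $u$ satisfying \eqref{CONSTRAINTS} obeys
\begin{equation}\label{EFFICIENCY}
\{\det\bJ(u)\}^{1/N}\le C_m\,\kappa^{2m-2}\,\{\det\bJ(u_G)\}^{1/N}.
\end{equation}
Moreover $\kappa^{2m-2}\le C_{m,\epsilon}\,n^{(m-1)^2/m+\epsilon}$ for every
$\epsilon>0$.
\end{Thm}

\noindent{\bf Proof:} See Appendix~\ref{PF_THM3}.\feop

\begin{Cor}\label{COR_1}
Let $m\ge2$, $\nu\ne0$ and $\rho_u,\rho_w>0$. The D-efficiency of $u_G$ is at least
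$1/C_m$ in each of the following cases.
\begin{enumerate}
\item[(a)] The constraint is $\|w\|_{2m}\le\rho_w$, and $G$ has no zero on the unit
circle.
\item[(b)] The constraints are $\|w\|_{2m}\le\rho_w$ and $\|u\|_{2m}\le\rho_u$, with
$\rho_w\le\rho_u\|G\|_\infty$.
\item[(c)] The constraint is $\|u\|_{2m}\le\rho_u$, and the impulse response of $G$ does
not change sign.
\end{enumerate}
\end{Cor}

\noindent{\bf Proof:} A zero mean Gaussian input with its spectrum at a frequency
where $|G|$ is largest has $\|w\|_{2m}=\|G\|_\infty\|u\|_{2m}$. In (a) and (b) a
feasible multiple of it attains $\|w\|_{2m}=\rho_w$. In (c) every input has
$\|w\|_{2m}\le|G(1)|\,\|u\|_{2m}$ by Minkowski's inequality. So $\kappa=1$ in each
case.\feop

\begin{Rem}\label{REM_TOEPLITZ}
By Lemma~\ref{LEM_1}, $\Bx$ is an invertible linear image of $d$ consecutive samples
of $A^{-2}u$. Hence $\GSg$ ranges over a fixed congruent image of the positive
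semidefinite $d\times d$ Toeplitz matrices. Finding $\GSg_G$ thus takes two convex
programs in $2n+1$ variables.
\end{Rem}

\begin{Rem}
The order $2m$ in \eqref{CONSTRAINTS} is the lowest for which the problem is well
posed. Suppose it is replaced by $p<2m$, for instance by a power constraint. Use
$u_G$ with probability $1/2$, use $\delta^{-1/p}u_G$ with probability $\delta/2$, and
use the zero input otherwise. This mixture is feasible and has
$\bJ\succeq\bJ(u_G)/2\succ0$. As $\delta\to0$ we have $\Ex w^{2m}\to\infty$. This moment
is a linear function of $\bJ$ (Appendix~\ref{PF_THM1}), so $\det(\bJ)\to\infty$.
\end{Rem}

The power of $n$ in Theorem~\ref{THM_3} cannot be lowered, even if we admit the
combinations of Gaussian signals used in \cite{Mahata16}.

\begin{Thm}\label{THM_4}
Fix $m\ge2$ and $\wp$ with $\alpha_m\ne0$ and $\nu\ne0$. There is a $c_\wp>0$ such that,
for every sufficiently large $n$, some $G$ of order $n$ has the following property.
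Let $u'$ be any mixture of stationary Gaussian processes, with arbitrary means and
spectra, such that $\|u'\|_{2m}\le1$. Then there is a stationary input $u''$ with
$\|u''\|_{2m}\le1$ and
\[
\{\det\bJ(u'')\}^{1/N}\ge
c_\wp\Big(\frac n{\log n}\Big)^{(m-1)^2/m}\{\det\bJ(u')\}^{1/N}.
\]
\end{Thm}

\noindent{\bf Proof:} See Appendix~\ref{PF_THM4}.\feop

\begin{Rem}
For $\wp$ as in Theorem~\ref{THM_4} and the constraint $\|u\|_{2m}\le1$, the best
Gaussian input therefore has D-efficiency $n^{-(m-1)^2/m+o(1)}$ in the worst case over
systems of order $n$. The exponent is $-1/2$ for a quadratic nonlinearity and $-4/3$
for a cubic one. It also follows that the power of $\kappa$ in \eqref{EFFICIENCY} is
the smallest possible.
\end{Rem}

One might hope to replace these bounds by an exact finite description of all
information matrices. Recall that a set is \emph{semialgebraic} if it is a finite union
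of sets defined by finitely many polynomial equations and inequalities. The
information matrices of Gaussian inputs form such a set, by \eqref{BLOCKS} and
Remark~\ref{REM_TOEPLITZ}.

\begin{Thm}\label{THM_5}
Let $m\ge2$ and $\nu\ne0$. Suppose that $G$ has a pole or a zero in $(0,1)$ and no zero
on the unit circle. Then the set of the matrices $\bJ(u)$, over all inputs satisfying
Assumption~\ref{ASM2}, is not semialgebraic. In particular, it is not a rational image
of the solution set of finitely many linear matrix inequalities.
\end{Thm}

\noindent{\bf Proof:} See Appendix~\ref{PF_THM5}.\feop

\section{Conclusions}

Theorem~\ref{THM_1} extends the expressions of \cite{Mahata15} to all stationary inputs
with $2m$ finite moments. Theorem~\ref{THM_2} extends their factorized form as an upper
bound, with a constant that does not depend on the linear subsystem. Under constraints
on moments of order $2m$, this gives a guarantee for a Gaussian design against all
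stationary inputs, and the worst case exponent in that guarantee is sharp. We have not
tried to make the constants $C_m$ small. A factor $n^{o(1)}$ remains between
Theorems~\ref{THM_3} and~\ref{THM_4}.

\appendix

\section{Proof of Lemma \ref{LEM_1}}
\label{PF_LEM1}

The entries of $A^2\bX$ are $-z^{-k}B$ for $1\le k\le n$, and $z^{-k}A$ for
$0\le k\le n$. A linear relation among them reads $(z^nA)P_1=(z^nB)P_2$, where $P_1$ and
$P_2$ are polynomials in $z$ and $\deg P_2<n$. By coprimality $z^nA$, which has degree
$n$, divides $P_2$. So $P_2=0$ and $P_1=0$. The map is thus injective, and both spaces
have dimension $d$. The polynomial $A^2$ corresponds to $\Bh\tp\bX=1$, which gives the
last assertions.

\section{Proof of Theorem \ref{THM_1}}
\label{PF_THM1}

We use the standard cumulant expansion that generalizes Gaussian integration by parts;
see \cite{Barbour86} for the scalar case. Let $\varphi(s)=\Ex\erm^{\irm sw}$. The
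function $\log\Ex\exp(\irm sw+\irm\gxi\tp\Bx)$ has $2m$ continuous derivatives near the
origin, and its Taylor coefficients are given by the joint cumulants. Differentiating
its exponential once and twice in $\gxi$ at $\gxi=0$ gives
\begin{align*}
\Ex\{\Bx\,\erm^{\irm sw}\}&=\varphi(s)\sum_k\Bf_k(\irm s)^k+o(s^{2m-1}),\\
\Ex\{\Bx\Bx\tp\erm^{\irm sw}\}&=\varphi(s)\Big[\sum_k\frac{\GSg_k}{k!}(\irm s)^k
+\sum_{j,k}\Bf_j\Bf_k\tp(\irm s)^{j+k}\Big]+o(s^{2m-2}).
\end{align*}
For a polynomial $P$, the operator $P(-\irm\,\drm/\drm s)$ at $s=0$ sends
$(\irm s)^k\varphi(s)$ to $\Ex P^{(k)}(w)$. Apply it to the first line with
$P=w^i\wp'(w)$, of degree at most $2m-1$. We get $\Ex\{\wp'(w)\Bx\Bz\tp\}=\bF\bQ$. Apply
it to the second line with $P=\wp'(w)^2$, of degree at most $2m-2$. We get $\bJ_{22}$.
This proves \eqref{BLOCKS}.

For the determinant we split off the direction $\Bc$, as in \cite{Mahata15}. Let
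$\gal_1=[\,0\ \ \alpha_1\ \ 2\alpha_2\ \cdots\ m\alpha_m\,]\tp$, so that
$\wp'(w)\Bc\tp\Bx=w\wp'(w)=\gal_1\tp\Bz$. Then
\begin{equation}\label{CHANGE}
\begin{bmatrix}\bI&0\\0&\Bc\tp\\0&\bC\tp\end{bmatrix}\Bv
=\begin{bmatrix}\bL&0\\ \gal_1\tp&0\\0&\bI\end{bmatrix}
\begin{bmatrix}\Bz\\ \wp'(w)\bC\tp\Bx\end{bmatrix}.
\end{equation}
The square matrix on the left has determinant $1$. On the right, subtract multiples of
the rows of $\bL$ from $\gal_1\tp$ to clear every entry outside column $\ell$. The
remaining entry is $\nu$, so that matrix has determinant $\pm\nu$. Hence $\det(\bJ)$ is
$\nu^2$ times the determinant of the second moment matrix of the last vector in
\eqref{CHANGE}. That matrix is singular if $\GLm$ is. Otherwise the Schur complement of
$\GLm$ in it is $\bC\tp\bS\bC$. This proves \eqref{DET}.\feop

We record three facts for later use.
\begin{enumerate}
\item[(F1)] Let $\nu\ne0$. By \eqref{CHANGE}, all entries of $\Bz$ and $\wp'(w)\Bx$ are
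fixed linear combinations of the entries of $\Bv$. Their second moments are therefore
fixed linear functions of $\bJ$.
\item[(F2)] $\bS$ is the second moment matrix of the residual in the least squares
regression of $\wp'(w)\Bx$ on $\Bz$.
\item[(F3)] $\psi(\bR)$ is the determinant of the Schur complement of $\Bc\tp\bR\Bc$ in
$[\,\Bc\ \ \bC\,]\tp\bR\,[\,\Bc\ \ \bC\,]$. Schur complements are monotone for
$\preceq$. So $\psi$ is monotone, and it is homogeneous of degree $2n$.
\end{enumerate}

To obtain \eqref{GAUSS}, let $u$ be Gaussian and $\sigma=\Bc\tp\GSg\Bc$. Write
$\Bx=\get+\GSg\Bc\,(w-\Ex w)/\sigma+\Bx_\perp$, where $\Bx_\perp$ has mean zero and is
independent of $w$. The residual in (F2) is $\wp'(w)\Bx_\perp$. Hence
$\bS=\beta(\GSg-\GSg\Bc\Bc\tp\GSg/\sigma)$, and (F3) gives
$\det(\bC\tp\bS\bC)=\beta^{2n}\psi(\GSg)$.

\section{Proof of Theorem \ref{THM_2}}
\label{PF_THM2}

\subsection{Some inequalities for rational filters}

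Let $S_I$ denote the ideal band-pass filter, whose frequency response is the indicator
of the interval $I$. The theorem of Rubio de Francia \cite{Rubio85} (see also
\cite[Theorem 1.2]{Lacey}) states that, for $2\le p<\infty$ and any family of disjoint
intervals of the real line,
\begin{equation}\label{RDF}
\Big\|\Big(\sum_I|S_If|^2\Big)^{1/2}\Big\|_{L^p(\mathbb R)}\le C_p\|f\|_{L^p(\mathbb R)} .
\end{equation}
The constant does not depend on the family. We need the following standard variant.

\begin{Lem}\label{LEM_2}
Let $2\le p<\infty$. For any finite family of disjoint intervals in $[-\pi,\pi)$ and any
finitely supported sequence $\Be$ of vectors of any dimension,
\[
\Big\|\Big(\sum_I|S_I\Be|^2\Big)^{1/2}\Big\|_{\ell^p}\le C_p\|\Be\|_{\ell^p}.
\]
\end{Lem}

\noindent{\bf Proof:} First let $e$ be scalar. Fix a Schwartz function $\chi$ whose
Fourier transform is $1$ on $[-\pi,\pi]$, and put $f=\sum_ke(k)\chi(\cdot-k)$. Then
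$S_If=\chi*S_If$, and $S_If$ equals $S_Ie$ at the integers. With
$F=(\sum_I|S_If|^2)^{1/2}$, Minkowski's inequality gives
$(\sum_I|S_Ie(t)|^2)^{1/2}\le(|\chi|*F)(t)$. Both $\int|\chi|$ and
$\sup_x\sum_k|\chi(x-k)|$ are finite. So H\"older's inequality gives
$\|\,|\chi|*F\|_{\ell^p}\le C\|F\|_{L^p}$ and $\|f\|_{L^p}\le C\|e\|_{\ell^p}$. Now use
\eqref{RDF}.

For a vector sequence apply the scalar case to $\gxi\tp\Be$, where $\gxi$ is a standard
normal vector. Raise to the power $p$ and average over $\gxi$. Use Jensen's inequality
on the left, and $\Ex|\gxi\tp\Be(t)|^p\le C_p|\Be(t)|^p$ on the right.\feop

The next lemma is the Bernstein inequality for rational functions \cite{Li95}. We give
the short proof, since we also need poles at infinity.

\begin{Lem}\label{LEM_3}
Let $r\ge1$, and let $q$ be a real polynomial of degree at most $r$ with no zero in
$|\zeta|\le1$. Put $\Theta(\zeta)=\zeta^rq(1/\zeta)/q(\zeta)$. If $P$ is a vector
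polynomial of degree at most $r$ with $|P|\le|q|$ on the unit circle, then
$|(P/q)'|\le|\Theta'|$ there.
\end{Lem}

\noindent{\bf Proof:} Taking inner products with unit vectors, we may assume that $P$
is scalar. The function $\Theta$ is a Blaschke product of degree $r$. On the circle,
$|\Theta'|=r-2\re(\zeta q'/q)>0$. Let $\tau$ be complex with $|\tau|>1$. By Rouch\'e's
theorem the numerator of $F=\tau\Theta-P/q$ has all its $r$ zeros $\zeta_j$ in the open
disc. Hence on the circle
\[
\re\frac{\zeta F'}{F}=\sum_{j=1}^r\re\frac{\zeta}{\zeta-\zeta_j}-\re\frac{\zeta q'}{q}
>\frac r2-\re\frac{\zeta q'}q>0 .
\]
So $(P/q)'\ne\tau\Theta'$ for every such $\tau$, which is the claim.\feop

The following lemma is the main step. If $|\bU\bX|\le|\bK\bX|$ on the unit circle, then
$\|\bU\Bx\|_2\le\|\bK\Bx\|_2$ for every input. For higher moments a power of $n$ can be
lost. Part (a) shows that a change of coordinates of controlled trace absorbs this
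loss. We expand the frequency response in step functions, as in the multiplier theorem
of Coifman, Rubio de Francia and Semmes \cite{Coifman88}. Part (b) is essentially their
argument.

\begin{Lem}\label{LEM_4}
Let $\bU$ and $\bK$ be real matrices with $d$ columns. Suppose that $\bK\bX\ne0$ and
$|\bU\bX|\le|\bK\bX|$ everywhere on the unit circle. There is a real matrix
$\bM\succeq\bI$ with $\tr(\bM-\bI)\le Cn$, where $C$ is an absolute constant, such that
for $2\le p<\infty$, $\epsilon>0$, and every stationary input with $\|u\|_p<\infty$,
\[
\text{(a)}\quad\|\bM^{-1/2}\bU\Bx\|_p\le C_p\|\bK\Bx\|_p,
\qquad
\text{(b)}\quad\|\bU\Bx\|_p\le C_{p,\epsilon}\,n^{1/2-1/p+\epsilon}\|\bK\Bx\|_p .
\]
\end{Lem}

\noindent{\bf Proof:} \emph{Step 1: the filter.} Put $r=2n$ and $\zeta=z^{-1}$. By the
Fej\'er--Riesz theorem, $|A^2\bK\bX|=|q|$ on the circle for a polynomial $q(\zeta)$ as in
Lemma~\ref{LEM_3}. On the circle $z=\erm^{\irm\omega}$ define
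\[
\Ba=A^2\bU\bX/q,\qquad \Bb=A^2\bK\bX/q,\qquad \bW=\Ba\Bb^* .
\]
Then $|\Ba|\le1$, $|\Bb|=1$ and $\bW\bK\bX=\bU\bX$. The function $\bW(\omega)$ is smooth,
and $\bW(-\omega)$ is its complex conjugate. So it is the frequency response of a real
two-sided filter with summable impulse response. This filter maps $\bK\Bx$ to $\bU\Bx$.
In the Frobenius norm, Lemma~\ref{LEM_3} gives
\begin{equation}\label{VARIATION}
\|\bW\|_F\le1,\qquad \|\drm\bW/\drm\omega\|_F\le2|\Theta'|,\qquad
\int_{-\pi}^{\pi}|\Theta'|\,\drm\omega=2\pi r .
\end{equation}

\emph{Step 2: step functions.} For $j\ge0$ let $\mathcal P_j$ be the partition of
$[-\pi,\pi)$ into $r2^j$ intervals, on each of which the integral of $|\Theta'|$ is
$2\pi2^{-j}$. These partitions are nested. Let $\bW_j$ be the step function that agrees
with $\bW$ at the left endpoint of each interval of $\mathcal P_j$, and let $\bW_{-1}=0$.
By \eqref{VARIATION}, $\bW_j\to\bW$ uniformly. On each $I\in\mathcal P_j$ the difference
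$\bW_j-\bW_{j-1}$ is a constant matrix $\bD_I$ with $\|\bD_I\|_F\le4\pi2^{-j}$. So for a
finitely supported real sequence $\Be$, the output $\By$ of $\bW$ is
\begin{equation}\label{EXPANSION}
\By(t)=\sum_{j\ge0}\sum_{I\in\mathcal P_j}\bD_I\,S_I\Be(t).
\end{equation}

\emph{Step 3: part (a) for sequences.} Put
\[
\bM=\bI+\sum_{j\ge0}2^{j/2}\sum_{I\in\mathcal P_j}\re(\bD_I\bD_I^*),\qquad
R(t)=\sum_{j\ge0}2^{-j/2}\sum_{I\in\mathcal P_j}|S_I\Be(t)|^2 .
\]
Then $\bM\succeq\bI$ and $\tr(\bM-\bI)\le16\pi^2r\sum_j2^{-j/2}\le Cn$. For a real vector
$\Bh$, \eqref{EXPANSION} and the Cauchy--Schwarz inequality give
$\{\Bh\tp\By(t)\}^2\le(\Bh\tp\bM\Bh)R(t)$. The choice $\Bh=\bM^{-1}\By(t)$ yields
$|\bM^{-1/2}\By(t)|^2\le R(t)$. We use the triangle inequality in $\ell^{p/2}$, and
Lemma~\ref{LEM_2} for each $j$, to get
\[
\|\bM^{-1/2}\By\|_{\ell^p}^2\le\|R\|_{\ell^{p/2}}
\le C_p^2\sum_j2^{-j/2}\,\|\Be\|_{\ell^p}^2 .
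\]

\emph{Step 4: part (b) for sequences.} Consider the operator given by the inner sum in
\eqref{EXPANSION}. Its norm on $\ell^2$ is at most $4\pi2^{-j}$. For $p<\tilde p<\infty$
its norm on $\ell^{\tilde p}$ is at most $C_{\tilde p}2^{-j}(r2^j)^{1/2}$, by the
Cauchy--Schwarz inequality and Lemma~\ref{LEM_2}. By the Riesz--Thorin theorem for
Hilbert space valued functions, its norm on $\ell^p$ is at most
\[
C_{\tilde p}\,2^{-j}(r2^j)^{\vartheta},\qquad
\vartheta=\frac{1/2-1/p}{1-2/\tilde p}<\frac12 .
\]
Take $\tilde p$ so large that $\vartheta\le1/2-1/p+\epsilon$, and sum over $j$. This
gives $\|\By\|_{\ell^p}\le C_{p,\epsilon}n^{1/2-1/p+\epsilon}\|\Be\|_{\ell^p}$.

\emph{Step 5: stationary signals.} We use Calder\'on's transference argument
\cite{Calderon68}. Suppose a filter with summable impulse response has norm at most $b$
on $\ell^p$. Let $\By$ be its response to a stationary $\Be$, and $\By_T$ its response to
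the restriction of $\Be$ to $1\le t\le T$. For $L<t\le T-L$ we have
$\|\By_T(t)-\By(t)\|_p\le\delta_L$, where $\delta_L$ does not depend on $T$ and tends to
zero as $L\to\infty$. Taking expectations in the $\ell^p$ bound gives
\[
(T-2L)\max\{\|\By\|_p-\delta_L,0\}^p\le b^p\,T\,\|\Be\|_p^p .
\]
Let $T\to\infty$ and then $L\to\infty$, to get $\|\By\|_p\le b\|\Be\|_p$. Apply this to
the filters $\bM^{-1/2}\bW$ and $\bW$, with $\Be=\bK\Bx$.\feop

\subsection{Proof of the bound on $\det(\bJ)$}

We first prove (b). By Theorem~\ref{THM_1} we may assume $\GLm\succ0$. The hypothesis
and Lemma~\ref{LEM_1} show that $\bK\bX$ does not vanish on the circle. Apply
Lemma~\ref{LEM_4}(a) to the input $u-\Ex u$, with $\bU=(d\,\GGm)^{-1/2}$ and $p=2m$. Put
$\tilde\Bx=\Bx-\get$ and $\bR=\GGm^{1/2}\bM\GGm^{1/2}$. Then
\[
\|\tilde\Bx\tp\bR^{-1}\tilde\Bx\|_m=d\,\|\bM^{-1/2}\bU\tilde\Bx\|_{2m}^2
\le C_md\,\|\bK\tilde\Bx\|_{2m}^2 .
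\]
The entries of $\wp'(w)\get$ are linear combinations of those of $\Bz$. So (F2) gives
$\bS\preceq\Ex\{\wp'(w)^2\tilde\Bx\tilde\Bx\tp\}$. By H\"older's inequality,
\begin{equation}\label{TRACE}
\tr(\bR^{-1}\bS)\le\Ex\{\wp'(w)^2\,\tilde\Bx\tp\bR^{-1}\tilde\Bx\}
\le C_md\,\tilde\beta\,\|\bK\tilde\Bx\|_{2m}^2 .
\end{equation}
Choose $\bC$ in Theorem~\ref{THM_1} so that $\bC\tp\bR\Bc=0$. Then
$\det(\bC\tp\bR\bC)=\psi(\bR)$ and $\bC(\bC\tp\bR\bC)^{-1}\bC\tp\preceq\bR^{-1}$. The
matrix $(\bC\tp\bR\bC)^{-1}\bC\tp\bS\bC$ has $2n$ nonnegative eigenvalues, whose sum is
therefore at most $\tr(\bR^{-1}\bS)$. The arithmetic--geometric mean inequality gives
\begin{equation}\label{AMGM}
\det(\bC\tp\bS\bC)\le\psi(\bR)\Big\{\frac{\tr(\bR^{-1}\bS)}{2n}\Big\}^{2n}.
\end{equation}
The same inequality gives $\det(\bM)\le\{\tr(\bM)/d\}^d\le(1+C)^d$. Since
$\bR\succeq\GGm$,
\begin{equation}\label{PSI}
\psi(\bR)\le\det(\bM)\,\psi(\GGm)\le(1+C)^d\psi(\GGm).
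\end{equation}
As $d\le3n$, substituting \eqref{TRACE}--\eqref{PSI} in \eqref{DET} proves
\eqref{BOUND_B}.

For (a), note that $|A|^4\,\bX^*\GSg^{-1}\bX/d$ is a positive even trigonometric
polynomial of degree at most $2n$. The Fej\'er--Riesz theorem and Lemma~\ref{LEM_1}
provide $\Bh$. If $\Phi$ is the spectral measure of $u-\Ex u$, then
$\Ex e^2=\int|\Bh\tp\bX|^2\drm\Phi=\tr(\GSg^{-1}\GSg)/d=1$. Now use (b) with
$\GGm=\GSg$ and $\bK=\Bh\tp$.\feop

\section{Proof of Theorem \ref{THM_3}}
\label{PF_THM3}

We begin with a duality argument of Kiefer--Wolfowitz type \cite{Kiefer60}.

\begin{Lem}\label{LEM_5}
Let $\bZ$ be real and symmetric, with $\tr(\bZ\GSg)\le1$ for all $\GSg\in\mathcal C$.
There are $\lambda_i\ge0$ with $\sum_i\lambda_i=1$ such that
$\bX^*\bZ\bX\le\sum_i\lambda_i|\Bh_i\tp\bX|^2$ on the unit circle.
\end{Lem}

\noindent{\bf Proof:} Let $\Phi$ be a symmetric probability measure. Dividing it by
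$\max_i\int|\Bh_i\tp\bX|^2\drm\Phi>0$ gives an element of $\mathcal C$. Hence
\[
\max_\Phi\min_\lambda\int\Big(\bX^*\bZ\bX-\sum_i\lambda_i|\Bh_i\tp\bX|^2\Big)\drm\Phi\le0 .
\]
The integral is continuous and affine in each of $\Phi$ and $\lambda$, and both range
over compact convex sets. By the minimax theorem one $\lambda$ makes it nonpositive for
all $\Phi$. The integrand is even in $\omega$, so it is nonpositive everywhere.\feop

Optimality of $\GSg_D$ gives $\tr(\GSg_D^{-1}\GSg)\le d$ on $\mathcal C$. Apply
Lemma~\ref{LEM_5} with $\bZ=\GSg_D^{-1}/d$, and let $\bK$ have the rows
$\lambda_i^{1/2}\Bh_i\tp$. A feasible input satisfies
\[
\|\bK\Bx\|_{2m}^2=\Big\|\sum_i\lambda_i(\Bh_i\tp\Bx)^2\Big\|_m\le1,
\]
and hence $\|\bK(\Bx-\get)\|_{2m}\le2$. Theorem~\ref{THM_2}(b) with $\GGm=\GSg_D$ gives
\begin{equation}\label{UPPER}
\det\bJ(u)\le\nu^2\det(\GLm)\,(C_m\tilde\beta)^{2n}\,\psi(\GSg_D).
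\end{equation}
Let $\GLm_G$ and $\beta_G$ be the values of $\GLm$ and $\beta$ for $u_G$. By
\eqref{GAUSS} and (F3),
\begin{equation}\label{LOWER}
\det\bJ(u_G)\ge\nu^2\det(\GLm_G)\Big(\frac{\beta_G}{2\mu^2}\Big)^{2n}\psi(\GSg_D)>0 .
\end{equation}

It remains to compare the scalar factors. Put $\sigma_G=\Bc\tp\GSg_G\Bc$ and
$\tau=\sqrt2\,\mu\kappa\ge1$. Since $\sigma_G\ge\sigma_*/(2\mu^2)$, every feasible input
has $\|w\|_{2m}\le\tau\sigma_G^{1/2}$. Orthogonality of the Hermite polynomials gives
$\det(\GLm_G)=\prod_{k=0}^mk!\,\sigma_G^k$. So by Hadamard's inequality
\[
\det(\GLm)\le\prod_{k=0}^m\Ex w^{2k}\le\tau^{m(m+1)}\det(\GLm_G).
\]
Next,
\[
\tilde\beta^{1/2}\le\sum_{k=1}^mk|\alpha_k|\,\|w\|_{2m}^{k-1}
\le\tau^{m-1}\sum_{k=1}^mk|\alpha_k|\,\sigma_G^{(k-1)/2}
\le C_m\tau^{m-1}\beta_G^{1/2}.
\]
The last step compares two norms of the polynomial $x\mapsto\wp'(\sigma_G^{1/2}x)$: the
sum of its absolute coefficients, and its $L^2$ norm under the standard normal law. They
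are equivalent on the polynomials of degree less than $m$. Dividing \eqref{UPPER} by
\eqref{LOWER} we get
\[
\frac{\det\bJ(u)}{\det\bJ(u_G)}\le C_m^{2n}\,\tau^{m(m+1)+2n(2m-2)} .
\]
Since $m\le2m-2$ and $N=m+1+2n$, the exponent of $\tau$ is at most $(2m-2)N$. This proves
\eqref{EFFICIENCY}.

To bound $\kappa$, apply Lemma~\ref{LEM_5} with $\bZ=\Bc\Bc\tp/\sigma_*$. This time let
$\bK$ have the rows $(\lambda_i+1/s)^{1/2}\Bh_i\tp$. Then $\bK\bX$ does not vanish on the
circle, and $\|\bK\Bx\|_{2m}^2\le2$ for feasible inputs. Lemma~\ref{LEM_4}(b) with
$\bU=\sigma_*^{-1/2}\Bc\tp$ gives $\kappa\le C_{m,\epsilon}n^{(m-1)/(2m)+\epsilon}$.
Raise this to the power $2m-2$ and rename $\epsilon$.\feop

\section{Proof of Theorem \ref{THM_4}}
\label{PF_THM4}

We build a system that compresses a slow multisine into tall pulses. During the pulses
$\wp'(w)$ is large, and we add white excitation at just those times. In this appendix
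$c_\wp$ and $C_\wp$ are positive constants depending only on $\wp$. Let $n$ be large, and
put
\[
r=\lfloor n/\log n\rfloor,\qquad \delta=\frac1{2nr},\qquad D=2n-4r+1 .
\]

\subsection{The input and the system}

Let $\phi$ be uniform on $(-\pi,\pi]$, and let $\phi_t$ be $\phi+\delta t$ reduced modulo
$2\pi$ to this interval. For signs $\varepsilon_1,\dots,\varepsilon_r$ put
\[
u_0(t)=r^{-1/2}\sum_{j=1}^r\varepsilon_j\cos(j\phi_t).
\]
By Khintchine's inequality, the average of $\Ex u_0^{2m}$ over all choices of signs is at
most $\mu^{2m}$. Fix signs for which $\|u_0\|_{2m}\le\mu$. Let $b(t)$ be i.i.d.\ uniform
signs, independent of $\phi$, and put
\[
u_1(t)=r^{1/(2m)}\,b(t)\,\mathbf 1\{|\phi_t|\le2/r\},\qquad u=\frac{u_0+u_1}{1+\mu}.
\]
Since $\Ex u_1^{2m}=2/\pi$, the input $u$ has $\|u\|_{2m}\le1$. It is bounded and
stationary.

For $0<\lambda<1$ let
\[
G(z)=(1-\lambda)z^{-(n-2r)}+\sum_{j=1}^r\varepsilon_j
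\Big\{\frac{1-\lambda}{1-\lambda\erm^{\irm j\delta}z^{-1}}
+\frac{1-\lambda}{1-\lambda\erm^{-\irm j\delta}z^{-1}}\Big\}.
\]
This real transfer function has $2r$ simple poles of modulus $\lambda$, and a pole of
order $n-2r$ at the origin. So Assumption~\ref{ASM1} holds, and $A$ has degree $2r$ in
$z^{-1}$. The $\ell^1$ norm of the impulse response is at most $2r+1$.

Let $\Bu=[\,u(0)\ \ u(-1)\ \cdots\ u(1-D)\,]\tp$. For $k<D$ the polynomial $z^{-k}A^2$ has
degree at most $2n$. By Lemma~\ref{LEM_1}, the entries of $\Bu$ are linearly independent
combinations of the entries of $\Bx(0)$. Therefore
\[
\bT(u)=\Ex\{\wp'(w(0))^2\,\Bu\Bu\tp\}
\]
is a $D\times D$ principal block of $\bJ(u)$, after a change of basis that does not
depend on the input.

\subsection{Comparison with Gaussian mixtures}

Keep $n$ fixed and let $\lambda\to1$. Each fraction in $G$ has modulus at most $1$ on the
circle. It equals $1$ at its own frequency $\pm j\delta$, and tends to zero uniformly
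outside any neighbourhood of that frequency. Hence $\|G\|_\infty\to1$,
$G(\erm^{\irm j\delta})\to\varepsilon_j$, and $\int|G|^2\drm\omega\to0$. Since $u_1$ is
white, $Gu_1\to0$ in mean square. So $w(0)$ stays bounded and tends in mean square to
\[
w_\infty=\frac{r^{-1/2}}{1+\mu}\sum_{j=1}^r\cos(j\phi).
\]
It follows that $\bT(u)\to\Ex\{\wp'(w_\infty)^2\,\Ex(\Bu\Bu\tp\mid\phi)\}$.

The event $|\phi|\le1/r$ has probability $1/(\pi r)$. On it
$w_\infty\ge r^{1/2}/(2+2\mu)$, so $\wp'(w_\infty)^2\ge c_\wp r^{m-1}$ for large $n$. On
the same event $|\phi_{-k}|\le2/r$ for $0\le k\le2n$. So the conditional covariance
matrix of $\Bu$ is $r^{1/m}(1+\mu)^{-2}\bI$ there. Since $m-2+1/m=(m-1)^2/m$, we can fix
$\lambda$ so close to $1$ that
\begin{equation}\label{PULSE}
\|G\|_\infty\le2,\qquad \bT(u)\succeq c_\wp\,r^{(m-1)^2/m}\,\bI .
\end{equation}

For a stationary Gaussian input $u'$ with any mean, $w'=Gu'$ satisfies
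\[
\|w'\|_{2m}\le(1+\mu)\|w'\|_2\le2(1+\mu)\|u'\|_2\le2(1+\mu)\|u'\|_{2m}.
\]
Raising to the power $2m$ and averaging extends the outer inequality to mixtures. For
$u'$ as in the theorem, H\"older's inequality now bounds each diagonal entry of $\bT(u')$
by $C_\wp$. So $\det\bT(u')\le C_\wp^D$.

We may assume $\bJ(u')\succ0$. Let $u''$ be the mixture of $u$ and $u'$ with equal
weights. Then $\|u''\|_{2m}\le1$ and $2\bJ(u'')=\bJ(u)+\bJ(u')$. Monotonicity of the Schur
complement of the block $\bT$, together with \eqref{PULSE}, gives
\[
\frac{2^N\det\bJ(u'')}{\det\bJ(u')}\ge\frac{\det\{\bT(u)+\bT(u')\}}{\det\bT(u')}
\ge\big(c_\wp\,r^{(m-1)^2/m}\big)^D .
\]
Finally $N-D=m+4r$, so $D/N=1-O(1/\log n)$ and $r^{D/N}\ge c_\wp r$. Taking $N$th roots
completes the proof.\feop

\section{Proof of Theorem \ref{THM_5}}
\label{PF_THM5}

We show that a linear section of the set of information matrices determines the ground
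state energy of a one dimensional lattice gas. The minimizers of that energy and its
corners are classical \cite{Bak82,Hubbard78}. Linear sections are used for a similar
purpose, for two dimensional random fields, in \cite{Wang17}.

Let $\lambda\in(0,1)$ be a pole or a zero of $G$. Choose $w_1\ne0$ with $\wp'(w_1)\ne0$,
and put
\[
\chi(t)=w(t)/w_1,\qquad \xi(t)=\sum_{k\ge1}\lambda^k\chi(t-k).
\]
As $1-\lambda z^{-1}$ divides $AB$, Lemma~\ref{LEM_1} shows that $\xi$ is a fixed linear
combination of the entries of $\Bx$. Since $m\ge2$, fact (F1) shows that
\[
\Ex\{\chi^2(1-\chi)^2\},\qquad \rho=\Ex\chi,\qquad
\mathcal E=\Ex\{\chi\,\wp'(w)\,\xi\}/\wp'(w_1)
\]
are fixed linear functions of $\bJ$. The first vanishes exactly when $\chi$ takes values
in $\{0,1\}$. Every stationary process of this kind comes from the bounded stationary
input $u=w_1G^{-1}\chi$, because $1/G$ has a summable two-sided impulse response. For
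such processes $\mathcal E=\sum_{j\ge1}\lambda^j\Ex\{\chi(0)\chi(j)\}$.

Let $h$ be the piecewise linear function that equals $i(i-1)/2$ at each integer $i$. It
is convex, with a corner at every integer. For $Y_k=\chi(1)+\cdots+\chi(k)$ we have
$\Ex h(Y_k)=\sum_{j=1}^{k-1}(k-j)\Ex\{\chi(0)\chi(j)\}$. Summing over $k$ and using
Jensen's inequality,
\[
\frac{\lambda}{(1-\lambda)^2}\,\mathcal E=\sum_{k\ge1}\lambda^k\,\Ex h(Y_k)
\ge\sum_{k\ge1}\lambda^kh(k\rho)=:\Psi(\rho).
\]
For each $\rho\in(0,1)$, equality holds for the stationary process
$\chi(t)=\lfloor t\rho+\phi\rfloor-\lfloor(t-1)\rho+\phi\rfloor$, with $\phi$ uniform on
$[0,1)$. Indeed, each $Y_k$ then takes at most two values, which are consecutive integers.

Suppose the set of information matrices were semialgebraic. By the Tarski--Seidenberg
theorem, the least value of $\mathcal E$ on the section $\Ex\{\chi^2(1-\chi)^2\}=0$ would
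be a semialgebraic function of $\rho$. So $\Psi$ would be differentiable at all but
finitely many points of $(0,1)$ \cite{Bochnak98}. But $\Psi$ is a sum of convex functions,
and at each rational $\rho$ one of them has a corner. Hence $\Psi$ has a corner at every
rational point of $(0,1)$, a contradiction. The last statement of the theorem follows
because rational images of semialgebraic sets are semialgebraic.\feop

\end{document}
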